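# Uniform convergence of projection methods for split feasibility problems in reflexive Banach spaces: a geometric characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the operators between reflexive real Banach spaces for which the split feasibility problem can be solved at a rate independent of the constraint sets. We consider deterministic methods that know the operator and a bound on the norm of a solution. They reach the two sets through projections generated by monotone operators of their choice, which include metric and Bregman projections. Only these projections are counted. We prove that the optimal worst-case residual tends to zero if and only if the operator does not carry arbitrarily tall alternating trees with a fixed positive gap. The limiting residual lies between the supremum of these gaps and twice that supremum. An equivalent condition is that the martingale transform constants of length $n$ are $o(n)$. For the identity of a reflexive space, the condition is strictly weaker than superreflexivity and strictly stronger than nontrivial type.

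**Keywords** Split feasibility problem · Generalized projection · Oracle complexity · Superreflexivity · Martingale transform

**Mathematics Subject Classification** 47J25 · 47H05 · 46B07 · 46B09 · 90C60

## 1 Introduction

Let $F:X_1\to X_2$ be a bounded linear operator between reflexive real Banach spaces. Given closed convex sets $C\subset X_1$ and $Q\subset X_2$, the Split Feasibility Problem (SFP) asks for

$$x\in C\quad\text{with}\quad Fx\in Q. \tag{1.1}$$

The problem goes back to Censor and Elfving [6]. Byrne's CQ algorithm [5] was carried over to Banach spaces by Schöpfer, Schuster and Louis [17], and López et al. [12] gave step sizes that do not involve $\|F\|$. Ugwunnadi, Abass, Aphane and Oyewole [19] combined such steps with inertia and a Halpern anchor. For (1.1), their scheme has the form

$$\begin{cases}u_n=J^{-1}[Jx_n+\theta_n(Jx_n-Jx_{n-1})],\\ y_n=\Pi_CJ^{-1}[Ju_n-t_nF^*J(I-P_Q)Fu_n],\\ x_{n+1}=\Pi_CJ^{-1}[\alpha_nJv+(1-\alpha_n)Jy_n].\end{cases}\tag{1.2}$$

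Here $J$ denotes the relevant duality mapping, $\Pi_C$ the Bregman projection and $P_Q$ the metric projection. Their convergence theorem concerns $p$-uniformly convex and uniformly smooth spaces. The inertial term is included for speed, but no rate is obtained.

The rates known to us rely on regularity of the sets, as in [1], or on uniform convexity or smoothness. Lower bounds are known in Hilbert spaces and in $\ell_p$ [10, 14, 21]. In online learning, attainable rates have been described by martingale inequalities [7, 18]. These results leave the following question open.

**Question** For which spaces and operators does some projection method solve (1.1) at a rate that is uniform in $C$ and $Q$? Is uniform convexity needed?

The answer is a single forbidden configuration. For binary words $s\ne t$, let $|s\wedge t|$ be the length of their common initial segment. An *alternating tree of height $m$ and gap $\gamma$* for $F$ consists of vectors $x_s\in X_1$ and functionals $y_s\in X_2^*$, $s\in\{0,1\}^m$, all of norm at most one, such that for some $c\in\mathbb R$ and all $s\neq t$,

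$$\langle Fx_s,y_t\rangle\ \begin{cases}\ge c+\gamma,&|s\wedge t|\text{ even},\\ \le c,&|s\wedge t|\text{ odd}.\end{cases}\tag{1.3}$$

Let $\gamma(F)$ be the supremum of the gaps $\gamma\ge0$ that occur at every height.

**Remark 1.1** The results and their scope are as follows.

(i) In the model of Definition 2.3, a uniformly convergent method exists exactly when $\gamma(F)=0$ (Theorem 3.1). When $\gamma(F)>0$, no choice of inertia, anchor, step size or memory helps.

(ii) The lower bound holds in the given spaces, and this is the main difficulty. A martingale satisfies a linear constraint only on average, whereas a solution of (1.1) must satisfy every revealed constraint exactly. Using many independent copies of the space would change the problem. Proposition 3.4 extracts the required configuration from the original spaces.

(iii) For identities of reflexive spaces, the condition lies strictly between superreflexivity and nontrivial type (Examples 4.2 and 4.3). Wenzel [20] raised the possibility that sublinear growth of the martingale transform constants characterizes superreflexivity. Example 4.2 shows that it does not.

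(iv) The positive half of the theorem is an existence result and uses projections adapted to $F$. Outside superreflexive spaces, inexact metric and Bregman projections are insufficient (Proposition 3.6). All results concern the residual, rather than convergence of the iterates.

## 2 Preliminaries

We normalize $\|F\|\le1$ and write $B_E$ for the closed unit ball of $E$. Put $D=B_{X_1}\times B_{X_2^*}$. For $u=(x,y)$ write $[u]=[x,y]=\langle Fx,y\rangle$. All probability spaces are finite, and $\mathbb E_k$ is conditional expectation on $\mathcal F_k$.

**Lemma 2.1** (James, Enflo, Pisier; see [15]) *Let $E$ be a Banach space.*

*(i) $E$ has an equivalent uniformly convex norm if and only if it is superreflexive. In that case there are $p>1$ and $K$ with $\mathbb E\|\sum d_k\|^p\le K\sum\mathbb E\|d_k\|^p$ for all $E$-valued martingale differences.*

*(ii) $E$ fails to be superreflexive if and only if the following holds for some (equivalently, every) $\theta\in(0,1)$. For each $d$ there are $x_i\in B_E$ and $y_j\in B_{E^*}$ with $\langle x_i,y_j\rangle=\theta\mathbf 1_{j\le i}$ for $i,j\le d$.*

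*(iii) $E$ does not contain the spaces $\ell_1^n$ uniformly if and only if it has Rademacher type $p$ for some $p>1$.*

**Definition 2.2** Let $G\subset E\times E^*$ be monotone. A *$G$-projection* onto $K\subset E$ is a pair $(a,\xi)\in G$ with

$$a\in K,\qquad\langle v-a,\xi\rangle\ge0\quad\text{for all }v\in K.\tag{2.1}$$

We call $G$ a *kernel* if such a pair exists for every nonempty closed convex $K$.

These are the generalized, or warped, projections of [2, 3]. The kernel $J(\cdot-u)$ gives $P_Ku$, and $J(\cdot)-Ju$ gives $\Pi_Ku$.

**Definition 2.3** A *method with $n$ projections* makes at most $n$ queries and then outputs $\hat x\in X_1$. A query names $C$ or $Q$ together with a kernel $G$, and receives a $G$-projection onto that set. Queries and output are arbitrary functions of $F$ and the previous answers. Put

$$r_n(F)=\inf_{\text{methods}}\ \sup\ \{\operatorname{dist}(\hat x,C)+\operatorname{dist}(F\hat x,Q)\},\qquad r(F)=\lim_{n\to\infty}r_n(F).$$

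The supremum is over all problems (1.1) with a solution in $B_{X_1}$ and all valid answers.

For example, one iteration of (1.2) uses three projections.

Let $A\subset B_{X_1}$ and $A'\subset B_{X_2^*}$ be nonempty. A *chain of length $n$* in $(A,A')$ is a random element $u$ of $A\times A'$ together with a filtration $\mathcal F_1\subset\dots\subset\mathcal F_{2n}$. The algebra $\mathcal F_1$ need not be trivial, and $u$ need not be $\mathcal F_{2n}$-measurable. Put $u_k=\mathbb E_ku$. Every martingale with values in $\operatorname{conv}A\times\operatorname{conv}A'$ arises in this way. The *mean* of the chain is $\mathbb Eu$, and its *profile* is

$$(e,o)=\Big(\frac1n\sum_{k=1}^n\mathbb E[u_{2k}],\ \frac1n\sum_{k=1}^n\mathbb E[u_{2k-1}]\Big)\in[-1,1]^2,$$

where the brackets denote the form $[u]$ defined above.

Let $\nu_n(A,A')$ be the supremum of $e-o$. Since $n\nu_n$ is subadditive, $\nu=\lim\nu_n=\inf\nu_n$ exists. For the full balls we write $\nu_n(F)$ and $\nu(F)$. With

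$$T_n=\frac1n\sum_{k=1}^n(\mathbb E_{2k}-\mathbb E_{2k-1}),$$

duality gives $\nu_n(F)=\sup\mathbb E\|FT_nx\|$, over all filtrations and all random $x\in B_{X_1}$.

Let $t_n(F)$ be the supremum over filtrations of $\|FT_n:L^2(X_1)\to L^2(X_2)\|$. Let $\mu_n(F)$ be the least constant such that

$$\Big\|\sum_{k=1}^n\epsilon_kFd_k\Big\|_{L^2}\le\mu_n(F)\Big\|\sum_{k=1}^nd_k\Big\|_{L^2}$$

for all martingale differences $d_k$ and signs $\epsilon_k$.

**Lemma 2.4** *If $L$ divides $n$, then $\nu_n(F)\le t_n(F)\le\nu_L(F)+4\sqrt{L/n}$. Moreover, $\nu(F)=0$ if and only if $\mu_n(F)=o(n)$.*

**Proof** The first inequality is clear. Take $x\in L^2(X_1)$ and $y\in L^2(X_2^*)$ of norm one, and put $p_k=\mathbb E_k\|x\|$ and $p'_k=\mathbb E_k\|y\|$. Divide the indices into $n/L$ blocks $[k_0,k_1]$ of size $2L$. Then $\mathbb E\langle FT_nx,y\rangle$ is the average over blocks of $\mathbb E\langle FT\mathbb E_{k_1}x,\mathbb E_{k_1}y\rangle$. Here $T$ is the operator $T_L$ of the block, and $\|T\|\le2$.

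Write $\mathbb E_{k_1}x=p_{k_1}\tilde x$ with $\|\tilde x\|\le1$, and replace it by $p_{k_0}\tilde x$. Do the same for $y$. The error is at most $2\|p_{k_1}-p_{k_0}\|_2+2\|p'_{k_1}-p'_{k_0}\|_2$. By orthogonality, its average over blocks is at most $4\sqrt{L/n}$. Conditioning on $\mathcal F_{k_0}$ bounds the remaining term by $\nu_L(F)\,\mathbb Ep_{k_0}p'_{k_0}\le\nu_L(F)$.

Since $nt_n$ is subadditive, $\nu(F)=0$ is therefore equivalent to $t_n\to0$. Finally, $nt_n\le\mu_{2n}$ and $\mu_n\le1+2nt_n$. For the latter, assume $\epsilon_1=-1$ and repeat algebras in the filtration so that $\sum_{\epsilon_k=1}d_k=nT_n\sum d_k$. □

The minimality argument in the next proof is due to Martínez-Legaz and Svaiter [13].

**Lemma 2.5** *Let $E$ be reflexive and let $u\mapsto(v(u),w(u))$ be an affine map from $D$ to $B_E\times B_{E^*}$. Let $\varphi:D\to\mathbb R$ be convex with $\varphi(u)\ge\langle v(u),w(u)\rangle$. Then there is a kernel $G$ such that*

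$$\langle a,w(u)\rangle+\langle v(u)-a,\xi\rangle\le\varphi(u)\qquad((a,\xi)\in G,\ u\in D).\tag{2.2}$$

**Proof** On $E\times E^*$ put $\pi(v,w)=\langle v,w\rangle$ and $(v,w)\cdot(v',w')=\langle v,w'\rangle+\langle v',w\rangle$. Define

$$h(z)=\inf_{u\in D}\{\varphi(u)+\omega(z-(v(u),w(u)))\},\qquad\omega(v,w)=\|v\|+\|w\|+\tfrac12\|v\|^2+\tfrac12\|w\|^2.$$

Then $h$ is convex, bounded on bounded sets, and $h\ge\pi$. By Zorn's lemma there is a minimal convex $f$ with $\pi\le f\le h$. It is continuous. Put $f^\sharp(z)=\sup_{z'}\{z\cdot z'-f(z')\}$.

Suppose that $t=\max\{f^\sharp(z_0),\pi(z_0)\}$ is finite. For $0\le s\le1$,

$$\pi((1-s)z+sz_0)\le(1-s)^2f(z)+s(1-s)(f(z)+t)+s^2t=(1-s)f(z)+st.$$

So the convex hull of the epigraph of $f$ and the point $(z_0,t)$ lies above $\pi$. Minimality gives $f(z_0)\le t$. If $f^\sharp(z_0)<\pi(z_0)$, then $f(z_0)=\pi(z_0)$, and $f^\sharp(z_0)\ge2\pi(z_0)-f(z_0)=\pi(z_0)$, a contradiction. Hence $\pi\le f\le f^\sharp$.

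Let $G=\{f^\sharp=\pi\}$. For $z,z'\in G$ we have $z\cdot z'\le f^\sharp(z)+f(z')=\pi(z)+\pi(z')$, so $G$ is monotone. Also (2.2) follows from $f(v(u),w(u))\le\varphi(u)$.

Let $K$ be nonempty, closed and convex, with support function $\sigma_K$. For $v\in K$ we have $f(v,w)\ge-\sigma_K(-w)$. The sandwich theorem and reflexivity give an affine function $\langle v,\xi\rangle+\langle a,w\rangle-t$ which is at most $f$ everywhere and at least $-\sigma_K(-w)$ on $K\times E^*$. Scaling $w$ shows that $a\in K$. Taking $w=0$ gives

$$\langle v,\xi\rangle\ge t\ge f^\sharp(a,\xi)\ge\langle a,\xi\rangle\qquad(v\in K).$$

Equality holds at $v=a$, so $(a,\xi)$ is a $G$-projection onto $K$. □

We also need two elementary Ramsey facts. The first is a weak relative of the theorem in [8].

**Lemma 2.6** *(i) Let $m$ be even and $\delta>0$. For all large $m'$, every subset of $\{0,1\}^{m'}$ of density at least $\delta$ contains a copy of $\{0,1\}^m$ that preserves lexicographic order and the parity of $|s\wedge t|$.*

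*(ii) Colour the internal nodes of a full ternary tree of height $\sum_im_i$ with colours $i$. For some $i$ there is an $i$-coloured subtree of height $m_i$. For $m_i\geq1$ this means a node of colour $i$ with such a subtree of height $m_i-1$ in each of its three branches.*

**Proof** (i) Start at the root, and move to a grandchild whenever this multiplies the density by more than $9/8$. After boundedly many moves we stop at a node of even depth. Its four grandchildren all have density at least $(4-27/8)\delta>\delta/2$. Apply induction to them with $m-2$.

(ii) Use induction on $\sum m_i$, the claim being empty if some $m_i=0$. If the root has colour $j$, apply the hypothesis to its three branches with $m_j-1$ in place of $m_j$. Either some branch supplies a colour $i\ne j$, or all three supply $j$ and we add the root. □

An *ordered tree* with values $(\alpha_0,\beta_0,\alpha_1,\beta_1)$ and error $\varepsilon$ is a family $(x_s,y_s)\in D$, $s\in\{0,1\}^m$, such that

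$$|[x_s,y_t]-\alpha_i|\le\varepsilon,\qquad|[x_t,y_s]-\beta_i|\le\varepsilon$$

whenever $s<t$ lexicographically and $|s\wedge t|\equiv i\pmod2$.

**Lemma 2.7** *An ordered tree of height $m+2$ yields an alternating tree of height $m$ and gap $\frac14(\alpha_0+\beta_0-\alpha_1-\beta_1)-2\varepsilon$, provided this number is positive.*

**Proof** Let $\bar s$ be $s$ with all digits flipped. Put $\tilde x_s=\frac12(x_{00s}+x_{10\bar s})$ and $\tilde y_s=\frac12(y_{00s}+y_{10\bar s})$. Flipping reverses the order and preserves $|s\wedge t|$. So if $s\ne t$ and $|s\wedge t|\equiv i$, then $[\tilde x_s,\tilde y_t]$ is within $\varepsilon$ of $\frac14(\alpha_0+\beta_0+\alpha_i+\beta_i)$. □

## 3 Main result

**Theorem 3.1** *Let $X_1,X_2$ be reflexive real Banach spaces and let $F:X_1\to X_2$ be linear with $\|F\|\le1$. In the model of Definition 2.3,*

$$\gamma(F)\le r(F)\le\nu(F)\le2\gamma(F).\tag{3.1}$$

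*In particular, the following are equivalent:*

*(i) $r_n(F)\to0$;*

*(ii) for each $\gamma>0$, the alternating trees of gap $\gamma$ for $F$ have bounded height;*

*(iii) $\mu_n(F)=o(n)$.*

We prove the three inequalities separately. The middle one adapts Burkholder's method of extremal functions [4], whose algorithmic use appears in [7].

**Proposition 3.2** $r_{2n}(F)\le\nu_n(F)$.

**Proof** For $u\in D$, let $H_k(u)$ be the supremum of $\sum_{j=k+1}^{2n}(-1)^j\mathbb E[u_j]$ over $D$-valued martingales with mean $u$. Mixing martingales shows that $H_k$ is concave. Moreover,

$$H_0\le n\nu_n(F),\qquad H_{k-1}(u)\ge(-1)^k[u]+H_k(u),\qquad H_{2n}=0.$$

We construct affine functions $\ell_k$, with $\ell_0=0$, such that $\ell_k+H_k\le n\nu_n(F)$ on $D$. Given $\ell_{k-1}$, the function $\varphi=n\nu_n(F)-\ell_{k-1}-H_k$ is convex and satisfies $\varphi(u)\ge(-1)^k[u]$.

For even $k$, apply Lemma 2.5 with $(v,w)=(x,F^*y)$, and query $C$ with the resulting kernel. If the answer is $(a_k,\xi_k)$, put

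$$\ell_k(x,y)=\ell_{k-1}(x,y)+\langle Fa_k,y\rangle+\langle x-a_k,\xi_k\rangle.$$

For odd $k$, use $(v,w)=(Fx,-y)$ and query $Q$. If the answer is $(b_k,\xi_k)$, put

$$\ell_k(x,y)=\ell_{k-1}(x,y)-\langle b_k,y\rangle+\langle Fx-b_k,\xi_k\rangle.$$

In both cases (2.2) preserves the required inequality.

Evaluate $\ell_{2n}$ at $(z,y)$, where $z\in B_{X_1}$ is a solution. By (2.1), all terms containing some $\xi_k$ are nonnegative. Taking the supremum over $y\in B_{X_2^*}$ gives

$$\Big\|\sum_{k\text{ even}}Fa_k-\sum_{k\text{ odd}}b_k\Big\|\le n\nu_n(F).$$

The average $\hat x$ of the $a_k$ lies in $C$, and $\operatorname{dist}(F\hat x,Q)\le\nu_n(F)$. □

**Proposition 3.3** *For every $n$ and $\varepsilon>0$ there is $m$, independent of $F$, such that an alternating tree of height $m$ and gap $\gamma$ forces $r_n(F)\ge\gamma-\varepsilon$.*

**Proof** Fix a method, which we may assume makes exactly $n$ queries. Append two more: the metric projection of its output $\hat x$ onto $C$, and that of $F\hat x$ onto $Q$. Choose $j$ large and $\eta\in(0,1)$ small, and put $\eta_k=(n+3-k)\eta$. We build $C$ and $Q$ while answering. We also keep a surviving subfamily of the tree that satisfies (1.3) with the same $c$ and $\gamma$.

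Suppose that query $k$ concerns $C$. In the surviving tree, take the $2^j$ subtrees with prefixes $w_10w_20\cdots w_j0$, where $w_i\in\{0,1\}$. Let $\bar x_k$ be the average of $x_s$ over all their leaves. Leaves in different subtrees have even $|s\wedge t|$. Hence each of these leaves $t$ satisfies

$$[\bar x_k,y_t]\ge c+\gamma-2^{1-j}.\tag{3.2}$$

Assign to $C$ the closed ball with centre $\bar x_k$ and radius $\eta_k$. Answer with a projection $(a,\xi)$ onto the convex hull of the balls assigned to $C$ so far. This hull is closed, by reflexivity. By (2.1), $\langle\bar x_k-a,\xi\rangle\ge\eta_k\|\xi\|$.

The numbers $\langle x_s-\bar x_k,\xi\rangle$ have mean zero and are at most $2\|\xi\|$. So at least a fraction $\eta/3$ of them are at least $-\eta\|\xi\|$, and the same is true within one of the $2^j$ subtrees. Lemma 2.6(i) gives a new surviving tree there, all of whose leaves satisfy

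$$\langle x_s-a,\xi\rangle\ge\eta_{k+1}\|\xi\|.\tag{3.3}$$

If query $k$ concerns $Q$, use the prefixes $0w_10w_2\cdots0w_j$, and assign to $Q$ the ball with centre $F\bar x_k$ and radius $\eta_k$. We obtain (3.3) with $Fx_s$ in place of $x_s$, and

$$[\bar x_k,y_t]\le c+2^{1-j}.\tag{3.4}$$

If $m$ is large in terms of $n,j,\eta$, some leaf $t$ survives all $n+2$ queries. Let $C$ be the convex hull of its balls and $x_t$. Let $Q$ be the convex hull of its balls and $Fx_t$. Then $x_t$ solves (1.1). Each later centre is an average of surviving leaves, or the image of one under $F$. Therefore (3.3) shows that every answer is valid for these final sets.

The last two answers are thus nearest points $a\in C$ to $\hat x$ and $b\in Q$ to $F\hat x$. They lie in the hulls of the assigned balls. By (3.2) and (3.4),

$$\operatorname{dist}(\hat x,C)+\operatorname{dist}(F\hat x,Q)\ge\langle Fa-b,y_t\rangle\ge\gamma-2^{2-j}-2(n+2)\eta.$$

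This is at least $\gamma-\varepsilon$ for suitable $j$ and $\eta$. □

The next proposition is the central step, and it does not need reflexivity. In the spirit of James's distortion argument [11], we work with nearly extremal chains, because they remain nearly extremal after conditioning.

**Proposition 3.4** *Let $A\subset B_{X_1}$ and $A'\subset B_{X_2^*}$ be nonempty. For every $m$ and $\varepsilon\in(0,1)$, the set $A\times A'$ contains an ordered tree of height $m$ and error $2\varepsilon$ with*

$$\alpha_0+\beta_0-\alpha_1-\beta_1\ge2\nu(A,A')-22\varepsilon.$$

**Proof** All lengths of chains will be powers of two, and $\mathbb R^2$ carries the maximum norm. Let $K_n$ be the closure of the set of profiles of chains of length $n$ in $(A,A')$. It is convex, since chains can be mixed.

A chain of length $N\ge n$ can be *shortened* to length $n$. Choose one of its $N/n$ consecutive blocks at random, and include the choice in the first algebra. This preserves the profile, the mean and the range. Hence the $K_n$ decrease to a compact convex set $K$. Fix an extreme point $P=(e,o)$ of $K$ with $e-o=\nu(A,A')$.

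Call a chain *$n$-good* if it has length $n$ and its profile is within $1/n$ of $P$. Call a pair $(U,U')$ of subsets of $A,A'$ *$n$-rich* if it contains an $n$-good chain. By shortening, an $N$-good chain yields an $n$-good one whenever $n\le N$.

**Step 1: selection.** *For each $n$ there is $n'\ge n$ with the following property. Suppose that a randomly chosen chain of length $n'$ has expected profile within $1/n'$ of $P$, and let $Z$ be a random variable with $|Z|\le2$. Then some outcome has profile within $1/n$ of $P$ and satisfies $Z\ge\mathbb EZ-\varepsilon$.*

The last inequality has probability at least $\varepsilon/5$. Now take any sequence of such random chains with $n'\to\infty$. Every weak limit of the laws of their profiles is a probability measure on $K$ with barycentre $P$. As $P$ is extreme, this measure is the point mass at $P$. So the probability that the profile is within $1/n$ of $P$ tends to one, and the claim follows.

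In Steps 2–4, $n'$ is supplied by Step 1, and $f$ is an arbitrary linear functional with $|f|\le2$ on $D$.

**Step 2: choosing the mean.** *For each $n$ and all large $N$, every $N$-rich pair contains an $n$-good chain whose mean $\bar u$ satisfies $[\bar u]\ge e-2\varepsilon$. It also contains one with $[\bar u]\le o+2\varepsilon$.*

Take an $N$-good chain. Choose $j$ uniformly from $\{1,\dots,N-n'\}$, condition on a random atom of $\mathcal F_{2j}$, and keep the algebras $\mathcal F_{2j+1},\dots,\mathcal F_{2j+2n'}$. The expected profile is $P+O(n'/N)$. The new mean is $u_{2j}$, and the expectation of $[u_{2j}]$ is $e+O(n'/N)$. Apply Step 1 with $Z=[u_{2j}]$. For the second assertion, condition on $\mathcal F_{2j-1}$ instead and take $Z=-[u_{2j-1}]$.

**Step 3: bounding the range.** *For each $n$ there are $N$ and $q$ with the following property. Given $f$ and an $N$-good chain with mean $\bar u$, there is an $n$-good chain which uses at most $q$ points of its range and whose mean $\bar u_0$ satisfies $f(\bar u_0)\ge f(\bar u)-\varepsilon$.*

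Take $N=2n'$ and $L=4n'$, and shorten the chain to length $n'$. Sample $L$ atoms of $\mathcal F_1$ independently. Within each, sample $L$ atoms of $\mathcal F_2$ independently from the conditional law. Continue through $\mathcal F_{2n'}$, and finally sample $L$ values of $u$ in each sampled atom of $\mathcal F_{2n'}$. The resulting tree, with uniform measure on its $q=L^{2n'+1}$ leaves, is a random chain with expected mean $\bar u$.

Below a node at level $k$, a fraction $1-1/L$ of the ordered pairs of leaves lie under different children. Such leaves are conditionally independent, with conditional mean $u_k$. Therefore the expected profile differs from the original one by at most $2/L$. Apply Step 1, with $Z$ equal to $f$ of the mean.

**Step 4: passing to cells.** *For each $n$ and $r$, the following holds for all large $N$. Let $(U,U')$ contain an $N$-good chain with mean $\bar u$, and partition each of $U,U'$ into at most $r$ nonempty cells. Given $f$, some pair of cells $(U_i,U'_j)$ contains an $n$-good chain whose mean $w$ satisfies $f(w)\ge f(\bar u)-2\varepsilon$.*

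Write $u=(x,y)$, and put $p^i_k=\mathbb P(x\in U_i\mid\mathcal F_k)$ and $p'^j_k=\mathbb P(y\in U'_j\mid\mathcal F_k)$. Divide the indices into $N/n'$ blocks $[k_0,k_1]$ of size $2n'$. By orthogonality,

$$\sum_{\text{blocks}}\sum_i\mathbb E(p^i_{k_1}-p^i_{k_0})^2\le1.$$

So the average over blocks of $\sum_i\mathbb E|p^i_{k_1}-p^i_{k_0}|$ is at most $\sqrt{rn'/N}$. The same holds for $p'$.

Write $\mathbb E_{k_1}(x\mathbf 1_{x\in U_i})=p^i_{k_1}x^i$, where $x^i\in\operatorname{conv}U_i$ is $\mathcal F_{k_1}$-measurable. Define $y^j$ likewise. Then

$$\Big\|\mathbb E_{k_1}x-\sum_ip^i_{k_0}x^i\Big\|\le\sum_i|p^i_{k_1}-p^i_{k_0}|,\tag{3.5}$$

and similarly for $y$.

Choose a random block, a random atom of $\mathcal F_{k_0}$, and then $(i,j)$ with probability $p^i_{k_0}p'^j_{k_0}$. On this atom, the martingale $\mathbb E_k(x^i,y^j)$, $k_0\le k\le k_1$, comes from a chain of length $n'$ in $(U_i,U'_j)$. By bilinearity and (3.5), its expected profile is within $1/N+2\sqrt{rn'/N}$ of $P$. Each component of its expected mean is within $\sqrt{rn'/N}$ of that of $\bar u$. Step 1 applies again.

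**Step 5: splitting.** *For each $n$ and all large $N$, every $N$-rich pair contains two $n$-rich pairs $(L,L')$ and $(R,R')$ such that*

$$|[x,y]-\alpha|\le2\varepsilon\ \text{ on }L\times R',\qquad|[x,y]-\beta|\le2\varepsilon\ \text{ on }R\times L',\tag{3.6}$$

*where $\alpha,\beta\in\varepsilon\mathbb Z\cap[-2,2]$ and $\alpha+\beta\ge2e-11\varepsilon$. We call this an even split. There is also an odd split, with $\alpha+\beta\le2o+11\varepsilon$ instead.*

Put $B((x,y),(x',y'))=[x,y']+[x',y]$ and $r_1=\lceil2/\varepsilon\rceil+2$. Choose the parameters in this order:

- $n_1$ by Step 4, for $n$ and $r_1$;
- $n_2$ and $q$ by Step 3, for $n_1$;
- $n_3\ge n_2$ by Step 4, for $n$ and $r_1^q$;
- $N$ by Step 2, for $n_3$.

Let $(U,U')$ be $N$-rich. Step 2 gives an $n_3$-good chain whose mean $\bar u$ satisfies $B(\bar u,\bar u)\ge2e-4\varepsilon$. Step 3 gives subsets $U_0,U_0'$, each with at most $q$ points, containing an $n_1$-good chain whose mean $\bar u_0$ satisfies $B(\bar u_0,\bar u)\ge2e-5\varepsilon$.

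Partition $U$ according to the integers $\lfloor[x,y]/\varepsilon\rfloor$, $y\in U_0'$. Partition $U'$ in the same way, using $x\in U_0$. Step 4 gives cells $(R,R')$ containing an $n$-good chain whose mean $w=(x_w,y_w)$ satisfies $B(\bar u_0,w)\ge2e-7\varepsilon$.

Now partition $U_0$ according to $\lfloor[x,y_w]/\varepsilon\rfloor$, and $U_0'$ according to $\lfloor[x_w,y]/\varepsilon\rfloor$. Step 4 gives cells $(L,L')$ containing an $n$-good chain whose mean $w_0$ satisfies $B(w_0,w)\ge2e-9\varepsilon$. Let $\alpha/\varepsilon$ and $\beta/\varepsilon$ be the integers that label $L$ and $L'$. Then $\alpha+\beta\ge2e-11\varepsilon$. Also (3.6) holds, because $x_w\in\operatorname{conv}R$ and $y_w\in\operatorname{conv}R'$.

For an odd split, use the second assertion of Step 2 and change the signs of the functionals.

**Step 6: the tree.** In a sufficiently rich pair, perform an even split, followed by an odd split of its left part. This gives three children, $L_0,L_1,R$. Colour their parent by the four numbers obtained from the two splits. The number of colours depends only on $\varepsilon$.

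Since $(A,A')$ is $N$-rich for every $N$, we can repeat this to any prescribed finite height. Lemma 2.6(ii) gives a monochromatic subtree of height $m$. In it, keep the branches $(L_0,R)$ at even levels and $(L_0,L_1)$ at odd levels, the root having level zero. Choose one point from each terminal pair. By (3.6), these points form the required ordered tree. □

**Proof of Theorem 3.1** Propositions 3.2 and 3.3 give $\gamma(F)\le r(F)\le\nu(F)$. Proposition 3.4 and Lemma 2.7 give $\gamma(F)\ge\nu(F)/2$. The equivalence with (iii) is Lemma 2.4. □

**Corollary 3.5** *Under the assumptions of Theorem 3.1:*

*(i) $r(F)=0$ if and only if $r(F^*)=0$, and if and only if $r=0$ for the coordinatewise extension $\ell_2(X_1)\to\ell_2(X_2)$ of $F$;*

*(ii) if $X_1$ or $X_2$ is superreflexive, then $r(F)=0$;*

*(iii) if $r(I_{X_1})=0$, then $X_1$ has nontrivial type.*

**Proof** (i) We have $\gamma(F^*)=\gamma(F)$, and $t_n$ is unchanged by the extension.

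(ii) Lemma 2.1(i), applied to the even differences, gives $\nu_n(F)=O(n^{1/p-1})$.

(iii) Take the $x_s$ to be the basis of a $2$-isomorphic copy of $\ell_1^{2^m}$. The Hahn–Banach theorem supplies $y_t$ satisfying (1.3) with a gap independent of $m$. Now use Lemma 2.1(iii). □

Proposition 3.2 tolerates errors. If the right side of the inequality in (2.1) is replaced by $-\delta$, the residual grows by at most $2\delta$. Inexact projections defined by *minimization* behave differently. The next result covers distances and, after a fixed scaling, Bregman distances of $\|\cdot\|^p/p$ from points of a bounded set.

**Proposition 3.6** *Let $X$ be non-superreflexive, $F=I_X$ and $\delta>0$. Suppose that each query is a function $h$ that is $1$-Lipschitz on $B_X$, and that the answer is only a point of the named set that minimizes $h$ within $\delta$. Then every deterministic method with a bounded number of queries has worst-case residual at least $1$ on consistent problems with $C,Q\subset B_X$.*

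**Proof** Decreasing $\delta$ only restricts our answers, so take it small. Use Lemma 2.1(ii) with $d$ large, and keep a surviving interval of indices.

For a query to $C$, divide that interval into $l+1$ consecutive blocks, where $l\ge2/\delta$. Let $m_j$ be the minimum of $h$ on the convex hull of the points already assigned to $C$ and the $x_i$ in the first $j$ blocks. The $m_j$ decrease, by at most $2$ in total, so $m_j-m_{j+1}\le\delta$ for some $j\le l$. Assign the first $j$ blocks to $C$, answer with a minimizer for $m_j$, and keep block $j+1$. For $Q$, do the same from the right.

Append two queries with $h=\|\cdot-\hat x\|$. Choose a surviving index $i$, add $x_i$ to both sets, and take convex hulls. All answers remain valid. The functional $y_i$ equals $0$ on the points assigned to $C$ and $\theta$ on those assigned to $Q$. Hence the residual is at least $\theta-2\delta$. □

## 4 Examples

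**Example 4.1** Let $\Sigma_d:\ell_1^d\to\ell_\infty^d$ be the summation operator, $(\Sigma_dx)_b=\sum_{a\le b}x_a$. Let $\Sigma_d\otimes\Sigma_d:\ell_1^{d\times d}\to\ell_\infty^{d\times d}$ be its two-variable version. Then

$$\sup_dr_{2n}(\Sigma_d)\le\sigma_n:=\sup_d\nu_n(\Sigma_d)\to0,\qquad\sup_dr_n(\Sigma_d\otimes\Sigma_d)\ge\tfrac14\quad\text{for all }n.\tag{4.1}$$

The martingale constants of $\Sigma_d$ are the subject of [20]. We believe that sharper estimates appear in recent work of Lorist and van Neerven, which we have not been able to consult. We claim no priority for $\sigma_n\to0$.

Consider the summation operator $\ell_1\to\ell_\infty$, with $A=\{\pm e_a\}$ and $A'=\{\pm e_b^*\}$. Then $\sigma_n\le\nu_n(A,A')$. Suppose that $\nu(A,A')>0$. Apply Proposition 3.4 with $\varepsilon$ small, and use Lemma 2.6(i) to fix the signs. We obtain indices $a_s,b_s$, $s\in\{0,1\}^4$, for which $M(s,t)=\mathbf 1_{a_s\le b_t}$ is the matrix of an ordered tree with error zero and $\alpha_0+\beta_0\ne\alpha_1+\beta_1$.

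For one parity we must have $\alpha_i=\beta_i=:\kappa$, while the other parity takes the value $1-\kappa$. Take a node of parity $i$ at depth at most one, and choose a suitable pair of leaves under each of its children. This gives

$$M(s_1,t_1)=M(s_2,t_2)=1-\kappa,\qquad M(s_1,t_2)=M(s_2,t_1)=\kappa.$$

These equalities force a cycle $a\le b<a'\le b'<a$, which is impossible. Hence $\sigma_n\to0$.

For the second assertion, take $d=2^m$. Let $a_s$ be the lexicographic rank of $s$, and let $a_s'$ be its rank after flipping digits $2,4,\dots$. Then

$$M(s,t)=\mathbf 1_{a_s\le a_t}\mathbf 1_{a'_s\le a'_t}\tag{4.2}$$

is the matrix of an ordered tree for $\Sigma_d\otimes\Sigma_d$ with values $(1,0,0,0)$. Apply Lemma 2.7 and Proposition 3.3.

**Example 4.2** *There is a reflexive space $X$, with no equivalent uniformly convex norm, such that $r(I_X)=0$ and $\mu_n(I_X)=o(n)$.*

The constants in [20] use only dyadic martingales, so they are $o(n)$ as well. We use finite-dimensional versions of the interpolation spaces of Pisier and Xu [16].

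Let $E$ be reflexive. For $f\in E^d$, with $f(0)=0$, put $v(f)=\sum_{i=1}^d\|f(i)-f(i-1)\|$. For $M\ge1$ put

$$N_M(f)=\min_g\{v(g)/M+\|f-g\|_\infty\},\qquad N^M(f)=\max\{v(f)/M,\|f\|_\infty\}.$$

Let $K_j=2^jN_{4^j}$ and $J_j=2^jN^{4^j}$. Let $V_d(E)$ be $E^d$ with the norm $\|f\|=(\sum_{j\ge0}K_j(f)^2)^{1/2}$. Then $\|f\|_\infty\le\|f\|\le2v(f)$.

The space $X=(\bigoplus_dV_d(\mathbb R))_{\ell_2}$ is reflexive. The vectors $\frac12\mathbf 1_{[a,d]}$ and the coordinate functionals show, by Lemma 2.1(ii), that it is not superreflexive.

*Reduction to one scale.* Let $g_j$ attain the minimum in $K_j(f)$, with $g_j=f$ for large $j$. Put $f^0=g_0$ and $f^j=g_j-g_{j-1}$. Then $f=\sum f^j$ and $J_j(f^j)\le K_j(f)+2K_{j-1}(f)$, where $K_{-1}=0$. Also

$$K_i\le\min\{2^{-|i-j|}J_j,\ 2^{|i-j|}K_j\}.$$

Let $T$ be a scalar operator between $L^2$ spaces whose extension to every normed space has norm at most $2$. Suppose that $\|T:L^2(J_j)\to L^2(K_j)\|\le\delta$ for all $j$. Minkowski's inequality and Young's convolution inequality give

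$$\|T\|_{L^2(V_d(E))\to L^2(V_d(E))}\le3\sum_{l\in\mathbb Z}\min\{2^{1-|l|},2^{|l|}\delta\}.\tag{4.3}$$

This tends to zero with $\delta$. By Lemma 2.4 it therefore suffices to prove, for $E=\mathbb R$, that

$$\inf_n\ \sup\{\mathbb EN_M(T_nf):N^M(f)\le1\}=0,\tag{4.4}$$

where the supremum includes all $d$, $M$ and filtrations.

*Proof of (4.4).* Fix $\varepsilon=1/l$ with $l\in\mathbb N$, and put $R=10/\varepsilon^2$. The truncated variation

$$\psi_c(f)=\min\{v(h)/M:\|f-h\|_\infty\le c\}$$

is convex in $f$. Hence $\Phi_k(c)=\mathbb E\psi_c(\mathbb E_kf)\in[0,1]$ is nondecreasing in $k$. It is nonincreasing in $c$.

Divide the indices into $n/L$ blocks $[k_0,k_1]$ of size $2L$. For each block, let $\Delta$ be the sum of $\Phi_{k_1}(c)-\Phi_{k_0}(c)$ over $c\in\{\varepsilon^2,2\varepsilon^2,\dots,\varepsilon\}$. The average of $\Delta$ over blocks is at most $lL/n$. In each block, the pigeonhole principle gives one such $c$ with

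$$\Phi_{k_1}(c)-\Phi_{k_0}(c+\varepsilon^2)\le\varepsilon+\Delta.\tag{4.5}$$

Let $h$ attain $\psi_c(\mathbb E_{k_1}f)$. Then $v(h)\le M$ and $\|h\|_\infty\le2$.

Put $v_I(h)=\sum_{i\in I}|h(i)-h(i-1)|$. On each atom of $\mathcal F_{k_0}$, divide $\{1,\dots,d\}$ from left to right into intervals $I$, closing an interval as soon as $\mathbb E_{k_0}v_I(h)\ge1$. There are at most $2M$ intervals, and each has $\mathbb E_{k_0}v_I(h)\le5$. Call $I$ *bad* if $v_I(h)>R$. This has conditional probability at most $5/R$, so the expected number of bad intervals is at most $\varepsilon^2M$.

Write $h=g+b$, where $b$ is the restriction of $h$ to the bad intervals. Counting the new jumps gives

$$\mathbb Ev(g)+\mathbb Ev(b)\le\mathbb Ev(h)+8\varepsilon^2M.$$

Since $\|\mathbb E_{k_0}b\|_\infty\le10/R=\varepsilon^2$, the function $\mathbb E_{k_0}g$ is within $c+\varepsilon^2$ of $\mathbb E_{k_0}f$. Therefore $\mathbb Ev(g)\ge M\Phi_{k_0}(c+\varepsilon^2)$. By (4.5),

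$$\mathbb EN_M(b)\le\mathbb Ev(b)/M\le9\varepsilon+\Delta.$$

Let $T$ be the operator $T_L$ of the block. We have $v(g\mathbf 1_I)\le R+4$, so Example 4.1 gives $\mathbb E_{k_0}\|T(g\mathbf 1_I)\|_\infty\le(R+4)\sigma_L$. To estimate $N_M(Tg)$, put into the variation term those pieces $T(g\mathbf 1_I)$ whose supremum norm exceeds $\varepsilon$. Each has variation at most $2(R+4)$. Markov's inequality then yields

$$\mathbb EN_M(Tg)\le\varepsilon+4(R+4)^2\sigma_L/\varepsilon.$$

Add the contributions of $b$ and of $\mathbb E_{k_1}f-h$, using $\|T\|\le2$, and average over blocks:

$$\mathbb EN_M(T_nf)\le21\varepsilon+2lL/n+4(R+4)^2\sigma_L/\varepsilon.$$

Choosing $\varepsilon$, then $L$, and then $n$ proves (4.4). Thus $\nu(I_X)=0$, and Theorem 3.1 applies.

**Example 4.3** *There is a reflexive space $Y$ of nontrivial type with $r(I_Y)\ge1/16$.*

Take $Y=(\bigoplus_dV_d(X))_{\ell_2}$, with $X$ as in Example 4.2. The vectors $\mathbf 1_{[a_s,d]}\otimes\mathbf 1_{[a'_s,d]}$ have norm at most $4$. Evaluation at $(a_t,a'_t)$ has norm at most $1$. Their pairings are (4.2), so Lemma 2.7 gives $r(I_Y)\geq\gamma(I_Y)\ge1/16$.

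By Corollary 3.5(iii), $X$ has type $p>1$. Consider the operator $(f_i)_{i\le n}\mapsto S=\frac1n\sum\epsilon_if_i$, with independent random signs and uniform measure on the indices $i$. If its $L^2$ norm for $Y$ tends to zero, then $Y$ does not contain the $\ell_1^n$ uniformly. By (4.3), it suffices to show that $\mathbb EN_M(S)^2\to0$, uniformly in $d$, $M$ and all $f_i$ with $\frac1n\sum N^M(f_i)^2\le1$.

Cut $\{1,\dots,d\}$ as above, now using the average variation of the $f_i$. We get at most $2M$ intervals, with $\frac1n\sum v_I(f_i)\le3$ and hence $\frac1n\sum v(f_i\mathbf 1_I)\le5$. By the Cauchy–Schwarz inequality, the indices with $v(f_i\mathbf 1_I)>R$ contribute at most $\sqrt{5/R}$ to $\|S\mathbf 1_I\|_\infty$.

Each remaining $f_i\mathbf 1_I$ is a convex combination of functions $Rx\mathbf 1_{[a,d]}$ with $x\in B_X$. For such step functions, order the terms by their jump points and apply Lévy's maximal inequality and type $p$. By convexity, for every $R>0$,

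$$\mathbb E\|S\mathbf 1_I\|_\infty\le\sqrt{5/R}+C_XRn^{1/p-1}.$$

The infimum over $R$ is a number $\delta_n\to0$. Since $v(S\mathbf 1_I)\le5$, the same use of Markov's inequality gives $\mathbb EN_M(S)\le\varepsilon+10\delta_n/\varepsilon$ for every $\varepsilon>0$. Finally $N_M(S)\le1$, so $\mathbb EN_M(S)^2\to0$. By Lemma 2.1(iii), $Y$ has nontrivial type.

## 5 Conclusion

For deterministic methods using generalized projections in reflexive spaces, alternating trees are the only obstruction to solving the SFP at a uniform rate. Their gap determines the unavoidable residual within a factor of two. In this model uniform convexity is not necessary, even after renorming, and nontrivial type is not sufficient.

Our proof does not give efficiently computable kernels, and it does not identify the order of $r_n(F)$ when $\gamma(F)=0$. We leave both questions open.
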